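# Stability Bounds on Class-Based Optimal Transport: The Hidden Curvature of Sum-of-Norms Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-norms (SON) regularization exposes classes by making rows and columns of a transport plan coincide. The resulting objective is neither smooth nor strictly convex. We ask how firmly it determines the plan on arbitrary data. With positive kernels, we show that the plan is unique for every cost and all but at most one value of the regularization parameter $\lambda$, at which it jumps to the independent coupling. Below this value the objective grows quadratically around the plan, with constants independent of the size and dimension of the data. The plan is therefore Lipschitz in the cost, and we determine the optimal powers of $\lambda$. For every bounded measurable cost, the optimal value computed from $n$ samples has error $O(1/(\lambda\sqrt n))$, which is sharp, and the plan converges at the minimax rate in $n$.

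## 1 Introduction

Optimal transport (OT) is often applied to data that fall into unknown classes. Rahbar et al. (2023) proposed to discover these classes by penalizing the Euclidean distances between the rows, and between the columns, of the plan. They proved that well-separated classes are recovered. Since their objective is not strongly convex, they gave a separate uniqueness argument, which applies when their recovery conditions hold strictly.

A user cannot check those conditions without knowing the classes, and real classes overlap. Our question is therefore: **does the SON program determine its plan, and does it do so stably, when nothing is assumed about the data?** There is reason for doubt. With uniform marginals, the objective is affine along every ray leaving the independent coupling. One might expect the behavior of a linear program, with ties and many jumps.

We show that these rays are the only flat directions. Neither the row penalty nor the column penalty has this property alone, but each supplies the curvature that the other lacks. The constraint that the plan be nonnegative then fixes the position along the ray.

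**Statistical benefits:** The curvature does not deteriorate as the number of points grows. It therefore defines a unique SON plan between two arbitrary distributions, which can be estimated without a curse of dimensionality.

**Summary of contributions:**

i. We prove uniqueness at all but one value of $\lambda$, and characterize the kernels for which ties occur only with the independent coupling (Theorem 3.1).

ii. We prove dimension-free quadratic growth in $L^1$ and $L^2$ (Theorem 3.2).

iii. We deduce Lipschitz bounds of order $\lambda^{-2}$ and $\lambda^{-4}$ in these norms, and show that both exponents are optimal (Theorem 3.3).

iv. We obtain sharp sampling rates (Theorem 4.1), and show that linearly many penalty terms suffice to approximate the plan (Corollary 4.2).

### 1.1 Relation to Literature

**Class-based OT:** The closest result is the conditional uniqueness in Rahbar et al. (2023, Theorem 3.2 and Appendix D). Uniqueness for almost every cost matrix follows from general convex analysis (Rockafellar, 1970, Section 25), but this decides no given instance and provides no modulus of stability. Later, Maunu (2025) proved recovery of separated clusters with a nuclear-norm penalty, and Samberg et al. (2026) proved approximate block structure with Laplacian and entropic penalties. SON clustering (Dunlap and Mourrat, 2024) and convex biclustering (Chi et al., 2017) owe their uniqueness to a quadratic data term, which is absent here.

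**Statistical aspects:** Rigollet and Stromme (2025) give dimension-free rates for entropic OT, with constants exponential in the inverse regularization. For quadratic and other divergence penalties, see González-Sanz, del Barrio and Nutz (2025), González-Sanz and Nutz (2026), and González-Sanz, Nutz and Stromme (2026). Divergences act entry by entry, so these works do not cover SON. We borrow from this literature the use of population dual variables in the empirical problem. We also adapt the rounding of Altschuler et al. (2017).

**Rigidity:** The triangle argument in Appendix A is classical in the theory of parallel redrawings (Whiteley, 1996). Hand et al. (2018) use quantitative versions under non-degeneracy assumptions. Our Lemma B.1 needs no such assumption because it uses rows and columns together. Its algebraic source is the classical splitting of the exterior square of a tensor product (Fulton and Harris, 1991).

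## 2 Problem Formulation

### 2.1 The Discrete Program

Let $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ be positive probability vectors, and let $B(\mu,\nu)$ be their set of couplings. Write $X_l$ for the rows and $X^l$ for the columns of $X$. Given a cost matrix $D$ and symmetric nonnegative kernels $R,S$, the program of Rahbar et al. is

$$
\min_{X\in B(\mu,\nu)}\langle D,X\rangle+\lambda\Phi(X),\qquad
\Phi(X)=\sum_{l,k}R_{lk}\|X_l-X_k\|+\sum_{l,k}S_{lk}\|X^l-X^k\|. \tag{1}
$$

The norms in (1) are Euclidean. The independent coupling is $X^\circ=\mu\nu^T$.

**Definition 1.** The *row graph* and *column graph* have as edges the pairs $l\neq k$ with $R_{lk}>0$ and $S_{lk}>0$, respectively. The kernels are *admissible* if one graph is complete and the other is connected.

### 2.2 The Program for Densities

To compare problems of different sizes, let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be standard Borel probability spaces. Inner products and the norms $\|\cdot\|_p$ refer to these measures and their products. A *plan* is a function $P\ge0$ on $\mathcal X\times\mathcal Y$ whose rows $P_x=P(x,\cdot)$ and columns $P^y=P(\cdot,y)$ have mean one. Null sets are ignored. The independent coupling is $P=1$.

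A *pair* $e$ is either $(x,x')$ or $(y,y')$. Correspondingly, set $P_e=P_x-P_{x'}$ or $P^y-P^{y'}$, and $w_e=R(x,x')$ or $S(y,y')$. Let $\operatorname{Av}$ denote the average over pairs, with weight $\frac12$ on $\mu\otimes\mu$ and $\frac12$ on $\nu\otimes\nu$. We study

$$
V=\inf_P F(P),\qquad F(P)=\langle D,P\rangle+\lambda\Omega(P),\qquad \Omega(P)=\operatorname{Av}w_e\|P_e\|_2. \tag{2}
$$

For uniform measures on $m$ and $n$ points, the substitution $P=mnX$ turns (2) into (1), with the kernels multiplied by $\sqrt n/(2m)$ and $\sqrt m/(2n)$.

**Assumption 1.** In (2), the cost $D$ is measurable with values in $[0,1]$. The kernels are symmetric and measurable with values in $[1,\kappa]$.

The assumption is in force for all statements about (2). **The positive constants $c,C$ depend only on $\kappa$** and may change from line to line.

**Definition 2.** The *gain* and the *critical parameter* are

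$$
G=F(1)-V\in[0,1],\qquad \lambda_c=\sup_{P\ne1}\frac{\langle D,1-P\rangle}{\Omega(P)}.
$$

Thus $G>0$ exactly when $\lambda<\lambda_c$, and $1$ is the only solution when $\lambda>\lambda_c$. Jensen's inequality gives $\Omega(P)\ge\|P-1\|_1$, so $\lambda_c\le1$.

## 3 Main Theoretical Results

**A single jump:** We begin with the qualitative picture for (1).

**Theorem 3.1.**

1. *Let the kernels be admissible. For every $D,\mu,\nu$, there is at most one $\lambda>0$ at which (1) has several solutions. At such a value, the solutions form a segment with endpoint $X^\circ$.*
2. *Suppose also that the marginals are uniform and $D_{lk}$ is not of the form $a_l+b_k$. Then there is exactly one such value. Above it, the solution is $X^\circ$. Below it, the solution has a zero entry, is continuous in $\lambda$, and tends to the other endpoint of the segment.*
3. *Let $m,n\ge3$, let the marginals be uniform, and suppose the kernels are not admissible. For every $\lambda>0$, some cost has infinitely many solutions, none of which is $X^\circ$.*

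*Proof.* See Appendix A. ∎

Part 3 includes a penalty on rows alone. It also includes kernels that vanish between different source labels, so this way of supplying labels can destroy uniqueness.

**Dimension-free guarantee:** We next quantify the curvature. Put $L=6/\lambda$, and call a plan $P'$ *moderate* if every row and column of $P'-1$ has $L^2$ norm at most $2L$.

**Theorem 3.2.** *Let $0<\lambda<\lambda_c$. Then (2) has a unique solution $P$, which is moderate, and the following hold.*

1. *Every plan $P'$ satisfies*
$$F(P')-V\ge c\,G^2\lambda^2\|P'-P\|_1^2. \tag{3}$$
2. *Every moderate plan $P'$ satisfies*
$$F(P')-V\ge c\,G\lambda^4\|P'-P\|_2^2. \tag{4}$$
3. *The solution vanishes on a set of measure at least $cG$. Moreover, $G\ge c\lambda_c^3(\lambda_c-\lambda)$ and $\|P-1\|_1\ge c\lambda_c^4$.*

*Proof.* See Appendix B. ∎

Inequality (3) plays the role that Pinsker's inequality plays in entropic OT. Part 3 shows that the jump at $\lambda_c$ survives in the continuum, so the constants must degenerate there.

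**Stability in the cost:** Quadratic growth controls the response of the plan to perturbations.

**Theorem 3.3.** *Let $0<\lambda<\lambda_c$. Let $P'$ solve (2) for another cost $D'$ with values in $[0,1]$, whose critical parameter is not $\lambda$.*

1. *We have*
$$\|P'-P\|_1\le\frac{C}{G^2\lambda^2}\|D'-D\|_\infty,\qquad \|P'-P\|_2\le\frac{C}{G\lambda^4}\|D'-D\|_2.$$
2. *If $D'=D$ outside a set of rows and a set of columns, each of measure at most $\epsilon$, then $\|P'-P\|_2^2\le C\epsilon/(G\lambda^4)$.*
3. *Both bounds in part 1 are attained up to universal factors along a sequence $\lambda\to0$, with uniform marginals, $R=S=1$ and $G=1/4$. Hence the powers of $\lambda$ in (3) and (4) are also optimal.*

*Proof.* See Appendix C. ∎

Part 2 allows an adversary to choose all the costs of an $\epsilon$ fraction of the points.

## 4 Sampling and Sparsification

### 4.1 Convergence of the Empirical Plan

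Draw $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, all independent. Solve (2) on these points with uniform weights. Denote the value, gain and solution by $\hat V,\hat G,\hat P$, taking $\hat P=1$ when $\hat G=0$.

**Theorem 4.1.** *Let $0<\lambda\le1$.*

1. *We have $\mathbb E|\hat V-V|\le C/(\lambda\sqrt n)$.*
2. *If $\lambda<\lambda_c$, then*
$$\mathbb E\,\frac1{n^2}\sum_{i,j}\big(\hat P_{ij}-P(x_i,y_j)\big)^2\le\frac{C}{G\lambda^5\sqrt n}.$$
3. *Let $R=S=1$, $\lambda\le1/40$ and $n\ge\lambda^{-2}$. Some instance has $\mathbb E|\hat V-V|\ge c/(\lambda\sqrt n)$. Also, for any estimator in place of $\hat P$, some instance with $G\ge1/4$ makes the error in part 2 at least $c/\sqrt n$.*

*Proof.* See Appendix D. ∎

**Comment:** The rate in part 1 is that of an unregularized problem on $\lambda^{-2}$ atoms, whatever the underlying spaces. Even continuity of the cost is unnecessary.

### 4.2 Reducing the Number of Terms

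Rahbar et al. remark that linearly many of the penalty terms may be enough. Inequality (3) turns this into a guarantee on the plan.

**Corollary 4.2.** *Let the spaces have $m$ and $n$ points, and let $0<\epsilon\le1/2$. There are nonnegative kernels with $O((m+n)/\epsilon^2)$ nonzero entries such that, for every cost and every $0<\lambda<\lambda_c$, each solution $\tilde P$ for these kernels satisfies $\|\tilde P-P\|_1\le C\sqrt\epsilon/(G\lambda)$.*

*Proof.* Every weighted graph on $m$ vertices has a reweighted subgraph with $O(m/\epsilon^2)$ edges that preserves all cuts within a factor $1\pm\epsilon$ (Batson et al., 2012). Euclidean distances on a finite set are nonnegative combinations of cut metrics. Sparsifying both graphs therefore changes $F$ by a factor within $1\pm\epsilon$. Hence $F(\tilde P)-V\le4\epsilon$, and (3) applies. ∎

## 5 Conclusion

Apart from one jump, SON-regularized transport determines its plan uniquely and stably, with no assumption of class structure. Our quantitative bounds require kernels bounded above and below. They control the plan rather than the exact pattern of coinciding rows. We have not determined the optimal powers of $G$ and $\lambda_c$, or the optimal power of $\lambda$ in Theorem 4.1(2).

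## A Proof of Theorem 3.1

**Part 1.** By symmetry, let the row graph be complete. Suppose $Y\pm N$ are solutions with $N\ne0$. The objective is constant between them, so every term of $\Phi$ is affine there. By the equality case of the triangle inequality, $N_l-N_k$ is a multiple of $Y_l-Y_k$ for all $l,k$. The same holds for columns along the edges of the column graph. We claim that

$$\mu\text{ is uniform and }N=s(Y-X^\circ)\text{ for some }s\ne0. \tag{5}$$

First suppose that three rows $Y_a,Y_b,Y_c$ are not collinear. Summing around this triangle shows that its three multipliers have a common value $s$. Then $E=N-sY$ satisfies $E_a=E_b=E_c$. For every $l$, the vector $E_l-E_a$ is a multiple of each of $Y_l-Y_a$, $Y_l-Y_b$ and $Y_l-Y_c$. These span at least a plane, so $E_l=E_a$. Column sums give $E_l=-s\nu/m$, and $s\neq0$ because $N\ne0$. Row sums now give (5).

Otherwise $Y_l=\nu/m+f_lg$ for some vector $g$, with $\sum_l f_l=0$. The rows of $N$ sum to zero, so $N=hg^T$ with $h,g\ne0$ and $\sum_l h_l=0$. The row sums of $N$ force $\sum_k g_k=0$. Hence $\mu$ is uniform and $Y-X^\circ=fg^T$. Since $g$ is not constant, some column edge has $g_l\ne g_k$. On that edge, for some $s$,

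$$(g_l-g_k)h=s\big((g_l-g_k)f+m^{-1}(\nu_l-\nu_k)\mathbf 1\big).$$

Projecting orthogonally to $\mathbf 1$ gives $h=sf$, and (5) follows.

As $\mu$ is uniform, $X^\circ$ has equal rows and constant columns. For any $H$ with zero marginals, each term of $\Phi(X^\circ+tH)$ therefore has the form $\sqrt{a+bt^2}$ with $a,b\ge0$. For $H=Y-X^\circ$, the objective is thus analytic in $t>0$, and by (5) it is constant near $t=1$. So it is constant on $t\ge0$, and $X^\circ$ is a solution.

The same formula gives $\Phi(X)>\Phi(X^\circ)$ for every coupling $X\ne X^\circ$, since some row term is positive. Hence $X^\circ$ is the only solution at every larger parameter, and there is at most one exceptional value. Finally, (5) shows that any two solutions are collinear with $X^\circ$, and that $X^\circ$ is not the midpoint of two distinct solutions.

**Part 2.** The objective at $X^\circ+H$ is now a constant plus $\langle D,H\rangle+\lambda\Phi(H)$, and $\Phi$ is a norm on matrices with zero marginals. Let $\lambda_c>0$ be the maximum of $-\langle D,H\rangle/\Phi(H)$. At $\lambda_c$, all small positive multiples of a maximizer give solutions, so this is the exceptional value.

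For $\lambda<\lambda_c$, a solution with no zero entry could be improved by dilating $H$. Continuity follows from uniqueness and compactness. Every limit point as $\lambda\uparrow\lambda_c$ is a solution with a zero entry, and so is the far endpoint of the segment.

**Part 3.** We find linearly independent $H_1,H_2$ with zero marginals such that $\Phi$ is linear on the cone they generate.

- If neither graph is complete, take nonadjacent rows $l_1,l_2$ and nonadjacent columns $k_1,k_2$. Put $H_i=(\mathbf e_{l_i}-\mathbf 1/m)(\mathbf e_{k_i}-\mathbf 1/n)^T$. Each term of $\Phi$ vanishes on $H_1$ or on $H_2$.
- Otherwise one graph, say the column graph, is disconnected. Take $g\ne0$ with zero sum and constant on components. Put $H_i=f_ig^T$, where $f_1,f_2$ are linearly independent nondecreasing vectors with zero sum.

The couplings $X^\circ+H$ with $H$ in this cone form a bounded polygon. Some entry $X_{lk}$ vanishes along one of its sides. Let $Z$ be a subgradient of $\Phi$ at $H_1+H_2$. Then $\langle Z,H\rangle\le\Phi(H)$ for all $H$, with equality on the cone. For $D=\mathbf e_l\mathbf e_k^T-\lambda Z$, the objective is a constant plus

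$$X_{lk}+\lambda\big(\Phi(H)-\langle Z,H\rangle\big).$$

This is nonnegative on couplings, zero on that side, and positive at $X^\circ$. ∎

## B Proof of Theorem 3.2

### B.1 An Area Inequality

For functions $u,v$ on the same space, write $(u\wedge v)(\omega,\omega')=u(\omega)v(\omega')-v(\omega)u(\omega')$. This vanishes exactly when $u$ and $v$ are linearly dependent.

**Lemma B.1.** *If $H,N\in L^1(\mu\otimes\nu)$ have zero marginals, then*

$$\|H\wedge N\|_1\le4\operatorname{Av}\|H_e\wedge N_e\|_1,\qquad \|H\wedge N\|_2^2\le\tfrac12\operatorname{Av}\|H_e\wedge N_e\|_2^2.$$

*Proof.* Let $W=H\wedge N=H(x,y)N(x',y')-N(x,y)H(x',y')$, and let $W'$ be $W$ with $x$ and $x'$ exchanged. As functions of $(x,x',y,y')$,

$$
\begin{aligned}
(H_x-H_{x'})\wedge(N_x-N_{x'})&=H_x\wedge N_x+H_{x'}\wedge N_{x'}-(W+W'),\\
(H^y-H^{y'})\wedge(N^y-N^{y'})&=H^y\wedge N^y+H^{y'}\wedge N^{y'}-(W-W').
\end{aligned}
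$$

Center the first identity in $x$ and in $x'$, and the second in $y$ and in $y'$. This removes the first two terms on each right side and leaves $W\pm W'$ unchanged. Double centering has norm at most $4$ on $L^1$ and at most $1$ on $L^2$. It remains to use

$$2\|W\|_1\le\|W+W'\|_1+\|W-W'\|_1,\qquad 4\|W\|_2^2=\|W+W'\|_2^2+\|W-W'\|_2^2.\qquad∎$$

### B.2 A Bounded Dual Certificate

Let $\zeta_e$ be a measurable family with $\|\zeta_e\|_2\le w_e$ that changes sign when the pair is reversed. Here $\zeta_{xx'}\in L^2(\nu)$ and $\zeta_{yy'}\in L^2(\mu)$. Put

$$Z(x,y)=\int\zeta_{xx'}(y)\,d\mu(x')+\int\zeta_{yy'}(x)\,d\nu(y').$$

A *certificate* consists of such a family and bounded functions $f(x)$, $g(y)$ and $U(x,y)\ge0$ with $D+\lambda Z=f+g+U$. If $\Omega(P')<\infty$, antisymmetry gives $\langle Z,P'\rangle=\operatorname{Av}\langle\zeta_e,P'_e\rangle$. Therefore

$$F(P')=\int f\,d\mu+\int g\,d\nu+\langle U,P'\rangle+\lambda\operatorname{Av}\big(w_e\|P'_e\|_2-\langle\zeta_e,P'_e\rangle\big). \tag{6}$$

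The last two terms are nonnegative. If both vanish at $P$, we call the certificate *tight* at $P$. In that case $P$ is a solution and $V=\int f+\int g$. Taking $P'=1$ also gives $G=\int U$.

**Lemma B.2.** *Let $0<\lambda\le1$. There is a plan $P=1+H$ with a tight certificate such that*

$$|f|,|g|,U\le C,\qquad \|H_x\|_2,\|H^y\|_2\le L,\qquad P\le L^2.$$

*If $G>0$, then also $\Omega(P)\ge c\lambda^3$.*

*Proof.* **A smooth finite problem.** First let the spaces be finite. Define $\Omega_\eta$ by replacing $\|P_e\|_2$ with $n_e=(\|P_e\|_2^2+\eta^2)^{1/2}$, where $0<\eta\le1$. Let $P=1+H$ solve the smoothed problem. The KKT conditions give a certificate with $\zeta_e=w_eH_e/n_e$ and $UP=0$. Its function $Z$ has zero marginals.

Let $a(x),b(y),\gamma\geq0$ be the row, column and overall means of $U$. Let $D_0$ be the doubly centered cost, so $|D_0|\le2$. Then

$$D_0+\lambda Z=U-a-b+\gamma,\qquad \gamma=-\langle D+\lambda Z,H\rangle\le1,$$

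where we used $\langle Z,H\rangle\ge0$. It follows that

$$\lambda Z\le3-a-b\ \text{ on }\{P>0\},\qquad Z\le0\ \text{ on }\{P=0\}. \tag{7}$$

The second inequality holds because a zero entry is minimal in its row and its column. For each row,

$$\langle Z_x,P_x\rangle=\langle Z_x,H_x\rangle=\int\langle\zeta_{xx'},H_x\rangle\,d\mu(x')+q(x), \tag{8}$$

where

$$q(x)=\frac12\iint\frac{S(y,y')}{n_{yy'}}\big(H(x,y)-H(x,y')\big)^2\,d\nu\,d\nu\ge0.$$

**Upper bounds.** Let $\ell$ be the largest $L^2$ norm of a row or column of $H$. By symmetry, suppose it is attained at the row $x_0$. The numbers $\langle H_{x_0}-H_{x'},H_{x_0}\rangle$ are nonnegative and have mean $\ell^2$. Also $n_e\le2\ell+\eta$. By (7) and (8),

$$\frac\ell2-\frac\eta4+q(x_0)\le\frac{\ell^2}{2\ell+\eta}+q(x_0)\le\langle Z_{x_0},H_{x_0}\rangle\le\frac3\lambda. \tag{9}$$

Thus $\ell\le L+\eta/2$. At a largest entry of $H$ we have $Z\ge2\max H/(2\ell+\eta)$. Hence $\max H\le3(L+\eta)/\lambda$.

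For any row, averaging (7) against $P_x$ and using (8) gives $a(x)\le3+\lambda\kappa\ell\le C$. Likewise $b\le C$. On $\{P=0\}$ we have $U\le2+a+b$, and elsewhere $U=0$. Consequently $U\le C$ and $|Z|\le T:=C/\lambda$. After moving a constant between $f$ and $g$, both are bounded by $C$.

**A lower bound.** Suppose $P$ has a zero entry. There $-T\le Z\le-2/(2\ell+\eta)$, so $\ell\ge1/T-\eta/2$. Put $h=\|H_{x_0}\|_1$. The Cauchy–Schwarz and Jensen inequalities give $q(x_0)\,\Omega_\eta(P)\ge h^2/4$. By (9),

$$\frac1{2T}-\frac\eta2\le Th-\frac{h^2}{4\Omega_\eta(P)}\le T^2\Omega_\eta(P). \tag{10}$$

**Passing to the limit.** For general spaces, take increasing finite partitions that generate the $\sigma$-algebras. At stage $r$, replace $D,R,S$ by their averages over cells and take $\eta=1/r$. These averages converge in $L^2$.

Along a subsequence, the resulting plans $P^{(r)}$ and their certificates converge weakly in $L^2$. The certificate conditions are closed and convex jointly in the certificate, cost and kernels. The upper bounds are also closed and convex. The limit is therefore a plan $P$ and a certificate for (2) with the stated bounds, since $1+3L/\lambda\le L^2$.

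Because $P^{(r)}$ is constant on cells, averaging the data does not change $F(P^{(r)})$. The inequality $t-t^2/\sqrt{t^2+\eta^2}\le\eta$ and (6) at stage $r$ give

$$F(P^{(r)})\le\int f^{(r)}+\int g^{(r)}+\kappa/r.$$

The functional $F$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. So $F(P)\le\int f+\int g$, and (6) proves tightness. It follows that $F(P^{(r)})\to F(P)$, and hence $\Omega(P^{(r)})\to\Omega(P)$.

If $G>0$, then $\int U^{(r)}>0$ for large $r$, so $P^{(r)}$ has a zero entry. Passing to the limit in (10) gives $\Omega(P)\ge1/(2T^3)$. ∎

### B.3 Combining the Estimates

Take $P=1+H$ from Lemma B.2. Let $P'=1+N$ be a plan with $\Delta=F(P')-V<\infty$. Let $N_e^\perp$ be the component of $N_e$ orthogonal to $H_e$, with the convention $N_e^\perp=0$ if $H_e=0$.

Tightness forces $\zeta_e=w_eH_e/\|H_e\|_2$ whenever $H_e\neq0$. Since $1-\cos\theta\ge\frac12\sin^2\theta$, identity (6) gives, with $0/0=0$,

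$$\langle U,P'\rangle+\frac\lambda2\operatorname{Av}\frac{\|N_e^\perp\|_2^2}{\|N_e\|_2}\le\Delta. \tag{11}$$

Put $W=H\wedge N$. We have $\langle U,H\rangle=-G$ and $\langle U,N\rangle=\langle U,P'\rangle-G$. Integrating $W$ against $U$ in its second argument yields

$$G\,(P'-P)=\int W(\cdot,\omega')\,U(\omega')\,d(\mu\otimes\nu)(\omega')-\langle U,P'\rangle H. \tag{12}$$

**Part 1.** We may assume $\Delta\le1$, as (3) is otherwise trivial. Then $\operatorname{Av}\|N_e\|_2\le\Omega(P')\le2/\lambda$. Also $H_e\wedge N_e=H_e\wedge N_e^\perp$ and $\|H_e\|_1\le2$. Lemma B.1, Cauchy–Schwarz and (11) give

$$\|W\|_1\le16\operatorname{Av}\|N_e^\perp\|_2\le32\sqrt\Delta/\lambda.$$

By (12), $G\|P'-P\|_1\le C\|W\|_1+2\Delta\le C\sqrt\Delta/\lambda$. This proves (3), and hence uniqueness.

**Part 2.** Now $\|H_e\|_2\le2L$ and $\|N_e\|_2\le4L$. Lemma B.1 and (11) give

$$\|W\|_2^2\le\operatorname{Av}\|H_e\|_2^2\|N_e^\perp\|_2^2\le32L^3\Delta/\lambda.$$

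Let $d=\|P'-P\|_2\le3L$. Since $\|U\|_2^2\le CG$, identity (12) gives $Gd\le\sqrt{CG}\,\|W\|_2+L\Delta$. Multiplying by $d$, we obtain

$$Gd^2\le\tfrac12Gd^2+C\|W\|_2^2+3L^2\Delta.$$

This proves (4).

**Part 3.** The function $U\le C$ has integral $G$ and is supported on $\{P=0\}$, which proves the first claim. For $\lambda<\lambda'<\lambda_c$, use the solution at $\lambda'$ as a competitor at $\lambda$. Lemma B.2 gives $G\ge c\lambda'^3(\lambda'-\lambda)$, and we let $\lambda'\uparrow\lambda_c$. Finally,

$$\|P-1\|_1\ge\langle D,1-P\rangle=G+\lambda\Omega(P)\ge c\lambda_c^3(\lambda_c-\lambda)+c\lambda^4.$$

The right side is at least a constant times $\lambda_c^4$. ∎

## C Proof of Theorem 3.3

The plan $P'$ is moderate, because it either equals $1$ or is covered by Theorem 3.2. Its optimality for $D'$ gives

$$F(P')-V\le\langle D-D',P'-P\rangle.$$

Part 1 follows from (3), (4) and Hölder's inequality. In part 2, each plan gives mass at most $2\epsilon$ to the altered entries. The right side is then at most $4\epsilon$, and (4) applies.

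For part 3, let both spaces be uniform on an even number $n\ge8$ of points, split into two halves. Set $\lambda=1/(16\sqrt n)$ and

$$P^{(t)}=2(1-t)\,\mathbf 1\{\text{same half}\}+tn\,\mathbf 1\{x=y\}.$$

Direct computation gives

$$\psi(t):=\Omega(P^{(t)})=\Big(\frac12-\frac1n\Big)\sqrt{2n}\,t+\frac12\sqrt{4+2(n-2)t^2}.$$

In particular, $\psi''\le16/\sqrt n$ on $[\frac12,1]$.

Let $P=P^{(1/2)}$ and $\zeta_e=P_e/\|P_e\|_2$, with $0/0=0$. Unit vectors have entries at most $\sqrt n$ in absolute value, so $\lambda|Z|\le1/8$. Define

$$U=\tfrac12\mathbf 1\{\text{different halves}\},\qquad D=\tfrac14+U-\lambda Z\in[\tfrac18,\tfrac78].$$

This certificate is tight at $P$, and $G=1/4$. The affine function $t\mapsto\langle Z,P^{(t)}\rangle$ is tangent to $\psi$ at $1/2$. By (6) and Taylor's theorem,

$$F(P^{(1)})-V\le2\lambda/\sqrt n=1/(8n).$$

Now let $D'=D-\frac1n\mathbf 1\{x=y\}$, whose gain is at least $1/8$. Comparing its solution $P'$ with $P^{(1)}$ shows that $P'$ gives mass at least $7/8$ to the diagonal. The plan $P$ gives it mass $\frac12+\frac1n\le\frac58$. Hence

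$$\|P'-P\|_1\ge\tfrac14,\qquad\|P'-P\|_2\ge\tfrac14\sqrt n,$$

while $\|D'-D\|_\infty=n^{-1}$ and $\|D'-D\|_2=n^{-3/2}$. The two ratios are at least $n/4\asymp\lambda^{-2}$ and $n^2/4\asymp\lambda^{-4}$. ∎

## D Proof of Theorem 4.1

Take the population plan and certificate from Lemma B.2, and put $\delta=L/\sqrt n$. Parts 1 and 2 are trivial if $\delta>1$, so for these parts assume $\delta\le1$. Write $\mu_n,\nu_n$ for the empirical measures and $\hat F,\hat\Omega$ for the empirical functionals. Norms and inner products below are empirical unless stated otherwise.

### D.1 Lower Bound on the Empirical Value

The restricted dual vectors may violate their norm constraints. The following lemma bounds the resulting loss using only second moments.

**Lemma D.1.** *If $\int z^2\,d\nu\le1$ and $M>0$, then*

$$\mathbb E\sup_{v\in[-M,M]^n}\big(\langle z,v\rangle-\|v\|_2\big)\le4M/\sqrt n.$$

*Proof.* Let $\phi_\tau(t)=\max_{|v|\le M}\big(tv-v^2/(2\tau)\big)\le\tau t^2/2$. Since $\|v\|_2=\inf_{\tau>0}\big(\|v\|_2^2/(2\tau)+\tau/2\big)$, the supremum equals

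$$\sup_\tau\Big(\int\phi_\tau(z)\,d\nu_n-\frac\tau2\Big)\le\sup_\tau\int\phi_\tau(z)\,d(\nu_n-\nu).$$

The ratio $\phi_\tau(t)/(M|t|)$ increases continuously from $0$ to $1$ with $|t|$. Thus $\phi_\tau(z)/M$ is an average of the functions $|z|\mathbf 1\{|z|>s\}$, $s\ge0$, and it suffices to bound the supremum over this family.

Symmetrization costs a factor $2$. After ordering the samples by $|z|$, the symmetrized supremum is at most a maximum of partial sums with independent signs. Doob's $L^2$ inequality bounds its expectation by $2/\sqrt n$. ∎

Define

$$\hat Z_{ij}=\frac1n\sum_{k\ne i}\zeta_{x_ix_k}(y_j)+\frac1n\sum_{l\ne j}\zeta_{y_jy_l}(x_i).$$

Conditioning on $(x_i,y_j)$ shows that $\mathbb E\|\hat Z-Z\|_2^2\le C/n$. Since $U\ge0$,

$$\hat V\ge\int f\,d\mu_n+\int g\,d\nu_n-\lambda\langle Z-\hat Z,\hat P\rangle-\lambda\big(\langle\hat Z,\hat P\rangle-\hat\Omega(\hat P)\big).$$

The sum of the first two terms is within $C/\sqrt n$ of $V$ in mean absolute value. The third has mean absolute value at most $C/\sqrt n$, because $\lambda\|\hat P\|_2\le7$.

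By antisymmetry, the last bracket is the empirical average of $\langle\zeta_e,\hat P_e\rangle-w_e\|\hat P_e\|_2$. Apply Lemma D.1 conditionally on each pair, with $z=\zeta_e/w_e$ and $M=L^2$. We obtain

$$\mathbb E(V-\hat V)_+\le C\delta. \tag{13}$$

### D.2 Rounding the Population Plan

Write $P_{ij}=P(x_i,y_j)$ and set

$$p_i=\frac1n\sum_jP_{ij},\qquad\rho_i=\frac1{2L^2n}\sum_jP_{ij}^2,\qquad a_i=|p_i-1|+(\rho_i-1)_+.$$

Define $b_j$ in the same way for columns. By Lemma B.2, conditionally on $x_i$, the variable $p_i$ has mean $1$, the variable $\rho_i$ has mean at most $1$, and both have variance at most $\delta^2$. So $\theta^2=\|a\|_2^2+\|b\|_2^2$ satisfies $\mathbb E\theta^2\le8\delta^2$.

Put $A_{ij}=P_{ij}/((1+a_i)(1+b_j))$. Since $p_i,\rho_i\le1+a_i$, and likewise for columns, the rows and columns of $A$ have mean at most $1$ and norm at most $\sqrt2L$. Moreover,

$$0\le P_{ij}-A_{ij}\le P_{ij}\Big(\frac{a_i}{1+a_i}+\frac{b_j}{1+b_j}\Big),$$

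which gives $\|P-A\|_1\le2\theta$ and $\|P-A\|_2\le2L\theta$.

The row deficits $d_i=1-\frac1n\sum_jA_{ij}$ satisfy $0\le d_i\le2a_i+\frac1n\sum_jA_{ij}b_j$. The matrix $A/n$ is doubly substochastic, hence an $L^2$ contraction, so $\|d\|_2\le3\theta$. The same holds for the column deficits $d'$.

Let $\tau=\max(\|d\|_2,\|d'\|_2)\le\min(1,3\theta)$. The vectors $u=\tau+(1-\tau)d$ and $u'=\tau+(1-\tau)d'$ have entries in $[0,1]$, norms at most $2\tau$, and a common mean $\bar u\ge\tau$. Set

$$Q_{ij}=(1-\tau)A_{ij}+u_iu'_j/\bar u,$$

omitting the last term if $\tau=0$. This is an empirical plan. The last term has $L^2$ norm at most $4\tau$, and its rows and columns have norm at most $2$. Hence $Q$ is moderate, and

$$\|Q-P\|_1\le C\theta,\qquad\|Q-P\|_2\le CL\theta. \tag{14}$$

The seminorm $\hat\Omega$ is at most $2\kappa\|\cdot\|_2$, so $\hat F(Q)\le\hat F(P)+C\theta$. Jensen's inequality gives $\mathbb E\hat F(P)\le V$. Thus $\mathbb E\hat V\le\mathbb E\hat F(Q)\le V+C\delta$.

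Together with (13), this proves part 1 and also $\mathbb E[\hat F(Q)-\hat V]\le C\delta$. Since $\hat F(1)$ has mean $F(1)$ and variance at most $2/n$, we get $\mathbb E|\hat G-G|\le C\delta$.

Apply (4) to the empirical problem, noting that it is trivial when $\hat G=0$. It gives

$$G\|Q-\hat P\|_2^2\le C\lambda^{-4}\big(\hat F(Q)-\hat V\big)+9L^2|\hat G-G|.$$

Taking expectations and using (14) proves part 2.

### D.3 Sharpness

**The value.** Let both measures be uniform on $K=\lfloor1/(800\lambda^2)\rfloor$ points, and let $D=\mathbf 1\{x\ne y\}$. Then $2\le K\le n$ and $\beta:=\lambda\sqrt{2K}\le1/20$. The diagonal plan gives $V\le\beta(1-1/K)$.

Let $\epsilon_i$ be the fraction of row $i$ of $\hat P$ sent to points other than $x_i$. Its mean $\bar\epsilon$ is the transport cost, so $\bar\epsilon\ge\mathrm{TV}(\mu_n,\nu_n)$. For each atom, the difference of the two sample counts has variance $s^2\ge n/K\ge1$ and fourth moment at most $4s^4$. By Hölder's inequality its mean absolute value is at least $s/2$. Hence $\mathbb E\bar\epsilon\ge\frac14\sqrt{K/n}$.

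For $x_i\ne x_k$, put $v=K\nu_n(\{x_i,x_k\})/2$. Its conditional mean absolute deviation from $1$ is at most $\sqrt{K/n}$. Testing against $\mathbf 1\{y=x_i\}-\mathbf 1\{y=x_k\}$ and using $v^{-1/2}\ge1-|v-1|$ gives

$$\|\hat P_i-\hat P_k\|_2\ge\sqrt{2K}\,\big(1-\epsilon_i-\epsilon_k-|v-1|\big).$$

This is trivial when the right side is nonpositive, which includes the case $v=0$. Columns satisfy the analogous bound. Averaging, we find

$$\mathbb E\hat V-V\ge(1-2\beta)\,\mathbb E\bar\epsilon-2\beta\sqrt{K/n}\ge\tfrac18\sqrt{K/n}\ge\frac{c}{\lambda\sqrt n}.$$

**The plan.** Let $\nu$ be uniform on $\{-1,1\}$, let $\mathcal X=\{-1,0,1\}$, and let $D=(1-xy)/2$. Put $\epsilon=1/(8\sqrt n)$. Let $\mu^\pm$ give masses $\epsilon$, $\frac12-\epsilon$, $\frac12$ to $0$, $\pm1$, $\mp1$, respectively. Set $P^\pm=1+h^\pm(x)y$, where $h^\pm(0)=\pm1$ and $h^\pm(x)=x$ otherwise.

The choice $\zeta_e=P^\pm_e/\|P^\pm_e\|_2$, with $0/0=0$, gives $Z=h^\pm(x)y$. Since $x/2-\lambda h^\pm(x)$ is increasing in $x$, the monotone plan $P^\pm$ minimizes $\langle D+\lambda Z,\cdot\rangle$. This linear function is at most $F$, with equality at $P^\pm$. So $P^\pm$ is the solution, and $G=\frac12-\frac\epsilon2-\lambda\ge\frac14$.

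We have $\mathrm{KL}(\mu^+\|\mu^-)\le\chi^2(\mu^+\|\mu^-)\le5\epsilon^2$. By Pinsker's inequality, conditionally on $x_i=0$, the two laws of the data are within total variation $1/2$. This event has probability $\epsilon$ under both laws. On it, $P^+(x_i,y_j)$ and $P^-(x_i,y_j)$ differ by $2$, so the two squared errors of any estimate sum to at least $2$.

For each entry, the two expected squared errors therefore sum to at least $\epsilon$. Averaging over entries, one of the two instances has error at least $1/(16\sqrt n)$. ∎
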